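# Choosing the partition in the generating functions partitioning algorithm for weighted voting games

Claude

*Autonomous unpublished manuscript*

**All power indices in expected time $O^*(\mu^{2-\varepsilon})$, where $\mu$ is the cost of the unknown best partition**

**Abstract:**

Meglicki's algorithm computes Banzhaf indices by splitting the players into two sets and listing the distinct coalition weights of each. We ask how the split should be chosen when the weights are positive integers. Let the cost of a split be the length of its longer list, and let $\mu$ be the least cost. Every split costs at most $\mu^2$, and a split into equal halves can be nearly that bad.

We give a zero-error randomized algorithm that computes all Banzhaf and Shapley–Shubik indices in expected time $O^*(\mu^{2-\varepsilon})$, the search for the split included. Here $\varepsilon>0$ is a very small absolute constant, and $O^*$ hides factors polynomial in the input length. For every fixed $\xi>0$, a second randomized algorithm finds a split of cost at most $\mu^{1+\xi}$ in time polynomial in $\mu$ and the input length. In time polynomial in the input length alone, no exponent below 2 can be guaranteed deterministically, assuming the Small Set Expansion Hypothesis and P ≠ NP.

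## 1 Introduction

In the Horowitz–Sahni method [2], all partitions of the players into equal halves are equally good. This stops being true in Meglicki's algorithm [1], where each half is stored as a generating function and coalitions of equal weight are merged. The running time now depends on which players are put together. The algorithm of [1] takes the first $\lceil n/2\rceil$ players as one half.

This paper studies the price of not knowing the best partition. The obvious bound on that price is quadratic. We show that it can be beaten on every game with integer weights, and we determine how closely the best partition can be approached.

## 2 Preliminaries

**Defs 1** A game $[q;w_1,\dots,w_n]$ has players $P=\{1,\dots,n\}$ with positive integer weights written in binary. The *Banzhaf index* of player $i$ is proportional to the number of coalitions without $i$ whose weight lies in $[q-w_i,q-1]$.

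**Defs 2** For a finite multiset $S$ of positive integers, $\Sigma(S)$ is the set of its subset sums. Put
$$f(S)=\ln|\Sigma(S)|,\qquad \Delta(S)=\ln|\Sigma(S)+\Sigma(S)|-f(S).$$
A set of players is identified with its multiset of weights. The function $f$ is monotone and subadditive. Also $|\Sigma(S)|>|S|$, and $-\Sigma(S)$ is a translate of $\Sigma(S)$.

**Defs 3** For a finitely supported $u:\mathbb Z\to\mathbb R$ and an integer $d>0$, let
$$\partial_d(u)=\tfrac12\sum_x|u(x)-u(x-d)|.$$
Then $\partial_{kd}(u)\le k\,\partial_d(u)$ and $\partial_d(u*v)\le\|u\|_1\partial_d(v)$.

For a finite nonempty set $X$, $\partial_d(X)$ refers to the uniform distribution on $X$. The number $|X|\partial_d(X)$ counts the maximal progressions of difference $d$ in $X$. Hence
$$|X+\{0,d,\dots,ld\}|\le(1+l\,\partial_d(X))|X|,\qquad \partial_d(X+\{0,d\})\le\partial_d(X),\tag{1}$$
with equality in the first bound for $l=1$.

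We use four known facts. $H$ is Shannon entropy with natural logarithms.

**(F1)** (Ruzsa [13]; see [14, Theorem 4.2].) For finite nonempty sets with $|X+B_j|\le\alpha_j|X|$, we have $|B_1+\dots+B_m|\le\alpha_1\cdots\alpha_m|X|$.

**(F2)** (A case of [14, Theorem 1.2].) $\sum_{i\in A}\big(f(A)-f(A\setminus\{i\})\big)\le f(A)$.

**(F3)** (Pinsker's inequality and Lin [15].) If $u'$ is the average of a distribution $u$ and its shift by $d$, then $\frac12\partial_d(u)^2\le H(u')-H(u)\le\partial_d(u)$.

**(F4)** (Ginibre [16].) Let $\alpha\in(\mathbb R/2\pi\mathbb Z)^m$ have density proportional to $\exp\sum_vJ_v\cos(v\cdot\alpha)$, a finite sum with $v\in\mathbb Z^m$ and $J_v\ge0$. Then $\cos(a\cdot\alpha)$ and $\cos(b\cdot\alpha)$ have nonnegative covariance for all $a,b\in\mathbb Z^m$.

## 3 Problem

The generating function $\prod_{i\in A}(1+x^{w_i})$ has $|\Sigma(A)|$ non-zero coefficients. Define the *cost* of a partition $(A,B)$ of $P$ as $\max(|\Sigma(A)|,|\Sigma(B)|)$. The two parts may have different sizes.

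Run on any partition, the algorithm of [1] computes all Banzhaf indices in time $O^*(\text{cost})$. The same holds for Shapley–Shubik indices, since recording coalition sizes lengthens the lists at most $n+1$ times. In a proper game ($q>w(P)/2$), omitting the sums that reach the quota shortens a list by at most half, so we count all sums.

Let $\mu$ be the least cost and $C=|\Sigma(P)|$. Every partition satisfies
$$\mu\le\text{cost}\le C\le\mu^2.\tag{2}$$
The gap is real. Take $m$ even, and $m$ players of each weight $(m+1)^j$ for $0\le j<2d$. Then $\mu=(m+1)^d$. Halves that share every weight equally cost $(m/2+1)^{2d}$, which is $\mu^{2-o(1)}$ as $m\to\infty$.

**Problem:** Given only the game, can the indices be computed with an exponent of $\mu$ below 2? How close to $\mu$ can the cost be brought?

## 4 Known solutions

Generating functions give time $O^*(q)$ with tables and $O^*(C)$ with lists [1]. Recent work improves the polynomial factors, for power indices [4] and for Subset Sum [5]. Klinz and Woeginger [3] compute the indices in time $O^*(2^{n/2})$, and in 2026 the exponent $1/2$ was lowered for deciding Subset Sum [6,7]. Neither $q$ nor $2^{cn}$ is bounded by a polynomial in $\mu$. To our knowledge, the best previous bound in terms of $\mu$ is the $O^*(\mu^2)$ given by (2).

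The closest earlier idea is due to Austrin, Kaski, Koivisto and Nederlof [8, Lemma 3.2]. They rebalance the split around a *given* set with few subset sums. Salas [9] also lists the distinct sums of two halves. We know of no earlier guarantee relative to the best partition.

The exponent cannot go below 1 under the Strong Exponential Time Hypothesis. That hypothesis excludes time $O^*(T^{1-\xi})$ for Subset Sum with target $T$ [10]. With quota $T+1$, an added player of weight 1 has positive index exactly when a solution exists, and $\mu=O(nT)$.

## 5 Outline of the solution

Each side keeps a short summary made of multiples of weights. We repeatedly draw a player whom neither summary accounts for, and add a multiple of that weight to a random side. Theorem 1 shows that summaries with $O(\log\mu)$ entries are enough to place all players, however large $n$ is.

Fair guesses give cost about $\mu^2$. Slightly lucky guesses give less, and they occur once in about $\mu^{1/2}$ runs. A run takes only $O^*(\mu)$ time, because we measure a summary by counting collisions instead of listing sums (Theorem 3).

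Multiples are safe to use only if $\Delta$ is small on both parts of the best partition. For Theorem 4 we show that either this holds or a simple prefix split is already good. For Theorem 5 we show that it always holds after $O(\log\mu)$ players are removed (Theorem 2).

Removing exceptional elements and choosing multiples greedily are ideas from inverse Littlewood–Offord theory [11]; see also [12]. Those works concern polynomially many sums, while Theorem 2 has no such restriction. The layers in Theorem 1 are modelled on the forest decomposition of [19]. A related correlation inequality for lattice Gaussians appears in [17], and the collision estimator comes from [18].

## 6 Technical problem

**Input:** a multiset $W=\{w_i\}$ of positive integers and real bounds $\kappa_i\ge1$. Call $kw_i$ *admissible* if $k$ is an integer with $1\le k<\kappa_i$.

**Problem:** how few admissible numbers can have nearly as many subset sums as $W$?

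**Lemma 1** For every finitely supported distribution $u$, $f(W)\le H(u)+\sum_i\partial_{w_i}(u)$.

**Proof** If $u$ is uniform on a set $X$, apply (F1) with $B_i=\{0,w_i\}$. In general, $u$ is the mixture of the uniform distributions on $X_y=\{x:u(x)>y\}$ with weights $|X_y|\,dy$. Under these weights, $\partial_d(X_y)$ has mean exactly $\partial_d(u)$. By concavity of entropy, $\ln|X_y|$ has mean at most $H(u)$. Average the inequality over $y$. ∎

For $0<\zeta<1$ put $c(\zeta)=129\lceil\log_2(768/\zeta)\rceil$.

**Theorem 1** Let $h\ge\max(1,f(W))$. There is a multiset $S$ of at most $c(\zeta)h$ admissible numbers with
$$f(W)\le f(S)+\zeta h+2\sum_i1/\kappa_i.$$

**Proof** For $j\ge0$ let $E_j=\{kw_i:1\le k<\kappa_i2^{-j}\}$. We build a multiset $Q_j$, starting from the empty one. Let $u_j$ be the distribution of the sum of a uniformly random subset of $Q_j$. While some $d\in E_j$ has $\partial_d(u_j)>1/8$, append $d$ to $Q_j$.

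By (F3), each step raises $H(u_j)$ by more than $1/128$. If $|Q_j|$ ever exceeds $128h$, then at that moment $f(Q_j)\ge H(u_j)>h$, and $S=Q_j$ works. So assume every construction stops with $|Q_j|\le128h$.

Fix $i$, and let $\pi_j$ be uniform on $\{lw_i:0\le l<\kappa_i2^{-j}\}$. The stopping rule gives $\|u_j-u_j*\pi_j\|_1\le1/4$. For any $d=kw_i$ we have $\partial_d(\pi_j)\le k2^j/\kappa_i$. Writing $u_j=u_j*\pi_j+(u_j-u_j*\pi_j)$, we get for every distribution $v$
$$\partial_d(u_j*v)\le k2^j/\kappa_i+\tfrac14\partial_d(v).$$
Let $v_m=u_0*\dots*u_{m-1}$. Removing $u_0,u_1,\dots$ in turn gives
$$\partial_{kw_i}(v_m)\le 2k/\kappa_i+4^{-m}.\tag{3}$$
In particular $\partial_d(v_m)\le3\cdot2^{-m}$ for $d\in E_m$. Add the elements of $Q_m$ one at a time and use (F3):
$$H(v_{m+1})-H(v_m)\le384h\,2^{-m}.$$
Take $J=\lceil\log_2(768/\zeta)\rceil$, and let $S$ be the multiset union of $Q_0,\dots,Q_{J-1}$. For $m\ge J$ we have $H(v_m)\le H(v_J)+\zeta h\le f(S)+\zeta h$. Apply Lemma 1 to $v_m$, use (3) with $k=1$, and let $m\to\infty$. ∎

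**Lemma 2** (standard) For finite nonempty sets $X,Z$ there is $Y$ with $Z\subseteq X+Y$ and $|Y|\le(1+\ln|Z|)\,|Z-X|/|X|$.

**Proof** Each point of $Z$ lies in exactly $|X|$ of the translates $X+y$ with $y\in Z-X$. So some translate covers a fraction $|X|/|Z-X|$ of the uncovered points. Repeat. ∎

**Theorem 2** For every $\delta>0$ there is $K$ with the following property. If $A$ is a set of players and $r\ge\max(1,f(A))$, then some $A'\subseteq A$ has $|A\setminus A'|\le Kr$ and $\Delta(A')\le\delta r$.

**Proof** Put
$$\zeta=\min(\delta,1)/13,\quad J=\lceil2/\zeta\rceil,\quad b=\lceil4c(\zeta)/\zeta^2\rceil,\quad\rho=1/(\zeta b^{2J+1}).$$
We may assume $\ln(1+2r)\le\zeta r$. Otherwise $|A|<e^r$ is bounded and $A'=\emptyset$ works.

Start with $A'=A$, and write $p_i=\partial_{w_i}(\Sigma(A'))$ for the current $A'$. By (1),
$$f(A')-f(A'\setminus\{i\})\ge\ln(1+p_i)\ge p_i/2.$$
Delete players with $p_i>\rho$ one at a time until none is left. There are at most $2r/\rho$ deletions. At the end $0<p_i\le\rho$ on $A'$, and $\sum p_i\le2r$ by (F2).

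Apply Theorem 1 to two copies of $A'$, with $h=2r$ and $\kappa_i=1/(\zeta p_i)$. We get $S=\{k_jw_{i_j}:j\le m\}$ with $m\le2c(\zeta)r$ and
$$f(A')+\Delta(A')\le f(S)+10\zeta r.\tag{4}$$
Let $a_j=\lceil\rho/p_{i_j}\rceil$, so that $\rho\le a_jp_{i_j}\le2\rho$. For integers $l\ge1$ define
$$G(l)=\Big\{\sum_jx_jw_{i_j}:\ x_j\in\mathbb Z,\ 0\le x_j<la_j\Big\}.$$
Since $k_j<a_j/(\zeta\rho)$, we have $\Sigma(S)\subseteq G(b^{2J+1})$. By (1) and (F1) with $X=\Sigma(A')$,
$$\ln|G(b^{2J})|\le f(A')+2\rho b^{2J}m\le f(A')+\zeta r\le2r.\tag{5}$$
It remains to compare $G(b^{2J+1})$ with $G(b^{2J})$.

By (5), some $l=b^{2\nu}$ with $0\le\nu<J$ has $|G(b^2l)|\le e^{\zeta r}|G(l)|$. The set $G(bl)-G(l)$ is a translate of $G(bl)+G(l)\subseteq G(b^2l)$. Lemma 2 therefore gives $G(bl)\subseteq G(l)+Y$ with $|Y|\le e^{2\zeta r}$.

This covering can be dilated. Let $z=b^{2J}/l$ and $R=\{\sum_jx_jw_{i_j}:0\le x_j<z\}$. Division with remainder shows that $G(zl')=z\cdot G(l')+R$ for every $l'$, where $z\cdot$ multiplies each element by $z$. Hence
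$$G(b^{2J+1})=z\cdot G(bl)+R\subseteq z\cdot G(l)+R+z\cdot Y=G(b^{2J})+z\cdot Y.$$
So $f(S)\le f(A')+3\zeta r$, and (4) gives $\Delta(A')\le13\zeta r$. ∎

**Lemma 3**

(a) For every $A$ there is a set $X$ with $\ln|X|\le f(A)+\Delta(A)$ and $\sum_{i\in A}\partial_{w_i}(X)\le2\Delta(A)$.

(b) If $A$ is partitioned into $A_1,A_2$ with $f(A_1),f(A_2)\ge f(A)-D$, then $\Delta(A)\le6D$.

**Proof** (a) For $T\subseteq A$ let $X_T=\Sigma(A)+\Sigma(T)$. Let $T$ contain each player independently with probability $s$, and put $\phi(s)=\mathbb E\ln|X_T|$. Then $\phi(1)-\phi(0)=\Delta(A)$. By (1),
$$\phi'(s)=\mathbb E\sum_{i\in A}\ln\frac{|X_{T\cup\{i\}}|}{|X_{T\setminus\{i\}}|}\ge\tfrac12\,\mathbb E\sum_{i\in A}\partial_{w_i}(X_T).$$
So some $X_T$ works.

(b) Let $X_j=\Sigma(A_j)$. By (F1) with $X=X_2$, we have $|X_1+X_1|\le|\Sigma(A)|^2/|X_2|\le e^{2D}|X_1|$. Also $|X_1+X_2|\le e^D|X_1|$. Now apply (F1) with $X=X_1$ and summands $X_1,X_1,X_2,X_2$. ∎

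## 7 Generating functions

A *summary* is a finitely supported sequence $t=(t_d)_{d\ge1}$ of nonnegative reals. We write $1_S$ for the summary of multiplicities of a multiset $S$, and $1_d$ when $S=\{d\}$. Define
$$\Gamma_t(x)=\exp\sum_dt_d\Big(\frac{x^d+x^{-d}}2-1\Big).$$
This is the probability generating function of a random integer $Z_t$. For each $d$, $Z_t$ receives a Poisson number of jumps $\pm d$, with mean $t_d$ and fair signs. We measure $t$ by the constant coefficient:
$$g(t)=-\ln\Pr[Z_t=0]=-\ln\int_0^{2\pi}\exp\Big(-\sum_dt_d(1-\cos d\theta)\Big)\frac{\mathrm d\theta}{2\pi}.\tag{6}$$

**Theorem 3**

(a) $0\le\partial g/\partial t_d\le1$. For fixed $t'$, the *gain* $g(t+t')-g(t)$ is nonincreasing in $t$.

(b) $g(t)\le\ln|X|+\sum_dt_d\,\partial_d(X)$ for every finite nonempty $X\subset\mathbb Z$.

(c) $f(S)\le g(T1_S)+2|S|/T$ for every $T>0$.

(d) If $g(t)\le R$, then $g(t)$ can be estimated within any fixed additive error, with failure probability $2^{-j}$, from $O(je^{R/2})$ samples of $Z_{t/2}$.

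**Proof** (a) Give $\theta$ the density proportional to the integrand of (6). Then
$$\frac{\partial g}{\partial t_d}=1-\mathbb E\cos d\theta,\qquad\mathbb E\cos d\theta=\frac{\Pr[Z_t=d]}{\Pr[Z_t=0]}\in[0,1].$$
The second derivatives of $g$ are $-\operatorname{Cov}(\cos d\theta,\cos d'\theta)$, which are nonpositive by (F4).

(b) The function $|\sum_{x\in X}e^{\mathrm ix\theta}|^2/|X|$ is a probability density with respect to $\mathrm d\theta/2\pi$, and it is at most $|X|$. Under it, $1-\cos d\theta$ has mean $\partial_d(X)$. Multiply the integrand of (6) by this density divided by $|X|$, and use Jensen's inequality.

(c) Let $S=\{d_1,\dots,d_m\}$ and $t=T1_S$. Give $(\theta,\alpha_1,\dots,\alpha_m)$ the density proportional to
$$\exp\Big(T\sum_j\cos\alpha_j+J\sum_j\cos(\alpha_j-d_j\theta)\Big).$$
Fix a subset sum $y=\sum_{j\in M}d_j$. By (F4), the mean of $\cos\sum_{j\in M}\alpha_j$ is nondecreasing in $J\ge0$. At $J=0$ it equals $\lambda^{|M|}$, where $\lambda=I_1(T)/I_0(T)$ is a ratio of modified Bessel functions. As $J\to\infty$ the measure concentrates on $\alpha_j=d_j\theta$, and the mean tends to $\Pr[Z_t=y]/\Pr[Z_t=0]$.

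Thus $\Pr[Z_t=y]\ge\lambda^me^{-g(t)}$ for every $y\in\Sigma(S)$. These probabilities sum to at most 1, so $f(S)\le g(t)+m\ln(1/\lambda)$. Finally $I_0=I_2+(2/T)I_1\le(1+2/T)I_1$.

(d) Two independent copies of $Z_{t/2}$ are equal with probability $\chi=e^{-g(t)}$. Three are equal with probability at most $\chi^{3/2}$. Among $m$ samples, the fraction of equal pairs therefore has mean $\chi$ and variance $O(\chi/m^2+\chi^{3/2}/m)$. Use Chebyshev's inequality with $m=O(e^{R/2})$, and take the median of $O(j)$ repetitions. ∎

Equal pairs are counted by sorting. For the summaries below, $Z_{t/2}$ can be sampled in polynomial time up to an exponentially small error, which we absorb in the failure probability.

## 8 Main result

The algorithm has a parameter $r$ and a constant $\eta\le1/8$ with $1/\eta$ an integer. Throughout, $r$ is large in terms of $\eta$. Constants implied in error terms such as $O(\eta r)$ are absolute.

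Each gain needed in a round is estimated once, within $\eta^2$, by Theorem 3(d). We take enough samples that with probability at least $0.99$ no estimate fails in any run with the given $r$. In the analysis a failed estimate is replaced by the true value. This changes the outcome with probability at most $0.01$.

**Algorithm (one run):**

Start with summaries $t^1=t^2=0$, a pool $U=P$, and sets $F_1=F_2=\emptyset$. Repeat the following round.

1. For $i\in U$ and $s\in\{1,2\}$, let $k_i^s$ be the least $k\in\{1,\dots,n\}$ for which adding $\eta^{-1}1_{kw_i}$ to $t^s$ has estimated gain at least $\eta$. If there is none, let $k_i^s=n+1$. Put $\kappa_i=\max(k_i^1,k_i^2)$.
2. Let $\Theta$ be the sum of $1/\kappa_i$ over $i\in U$ with $\kappa_i\le n$. If $\Theta\le\eta r$, split $U$ into $U_1,U_2$ so that $k_i^s=\kappa_i$ on $U_s$, output $(F_1\cup U_1,F_2\cup U_2)$, and stop.
3. Draw $i\in U$ with $\kappa_i\le n$, with probability $1/(\kappa_i\Theta)$. Draw a side $s$ by a fair coin.
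4. Make one of two moves. Variant I always grows. Variant II chooses by another fair coin.
   - *Grow:* with $d=k_i^sw_i$, add $\sigma1_d$ to $t^s$, for the least $\sigma\in\{\eta^2,2\eta^2,\dots,1/\eta\}$ whose estimated gain is at least $\eta$.
   - *Fix:* move $i$ from $U$ to $F_s$.

By Theorem 3(a), a growth step raises $g(t^s)$ by an amount in
$$[\eta-\eta^2,\ \eta+2\eta^2].\tag{7}$$

When a run outputs, $\sum_{i\in U}1/\kappa_i\le\eta r+1$. Let $S=S_1\cup S_2$ be a multiset union in which $S_1$ consists of numbers $kw_i$ with $i\in U_s$ and $k<\kappa_i$. Adding $\eta^{-1}1_d$ to $t^s$ gains at most $2\eta$ for each $d\in S_1$. Theorem 3(a,c) then gives
$$f(S)\le g(t^s+\eta^{-1}1_S)+2\eta|S|\le g(t^s+\eta^{-1}1_{S_2})+4\eta|S|.\tag{8}$$

For the analysis, fix a partition $(A,B)$ of cost $\mu\le e^r$. Suppose that $A'\subseteq A$ and $B'\subseteq B$ satisfy
$$\Delta(A'),\ \Delta(B')\le\eta^6r/4.\tag{9}$$
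Let $X_A,X_B$ be the sets given by Lemma 3(a) for $A',B'$. Put $p_i=\partial_{w_i}(X_A)$ on $A'$, $p_i=\partial_{w_i}(X_B)$ on $B'$, and $p_i=0$ elsewhere. Then $\sum p_i\le\eta^6r$.

Call a draw *cheap* if $\kappa_ip_i\le\eta^3$. Call a growth step *correct* if $i\in A'$ and $s=1$, or $i\in B'$ and $s=2$.

**Lemma 4** Assume (9). Given the past, each draw is cheap with probability at least $1-\eta^2$. While all draws are cheap, each side receives at most $(1+4\eta)r/\eta$ correct growth steps.

**Proof** A player who is not cheap has $1/\kappa_i<p_i/\eta^3$. Such players have total probability at most $\sum p_i/(\eta^3\cdot\eta r)\le\eta^2$.

Suppose side 1 has received $m$ correct steps, and let $t'$ be the sum of their increments. Omitting the other steps can only raise the gains, so $g(t')\ge m(\eta-\eta^2)$ by (7). Each increment $\sigma1_d$ has $\sigma\,\partial_d(X_A)\le\eta^{-1}\kappa_ip_i\le\eta^2$. Hence
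$$\sum_dt'_d\,\partial_d(X_A)\le m\eta^2.\tag{10}$$
Theorem 3(b) gives $m(\eta-2\eta^2)\le\ln|X_A|\le(1+\eta)r$. For $\eta\le1/8$ this implies the bound. Side 2 is symmetric. ∎

**Theorem 4** There is an absolute constant $\varepsilon>0$ and a zero-error randomized algorithm that computes the Banzhaf and Shapley–Shubik indices of all players in expected time $O^*(\mu^{2-\varepsilon})$.

**Proof** Let $\eta$ be a sufficiently small absolute constant. Put
$$\beta=\frac{\sqrt\eta}2,\quad\varepsilon=\frac{\eta^6}{25},\quad a=\Big\lfloor\frac{(1+4\eta)r}\eta\Big\rfloor+1,\quad b=\Big\lfloor\frac{(1-\beta)r}\eta\Big\rfloor,\quad N=a+b.$$
Call a partition *good* if its cost is at most $e^{(2-\varepsilon)r}$. This is tested in time $O^*(e^{(2-\varepsilon)r})$ by listing sums and stopping when a list grows too long. *Stage $r$* has two parts.

- Let $P_1$ be the longest prefix of $P$ with $f(P_1)\le(2-\varepsilon)r$, and let $P_2=P\setminus P_1$. Test $(P_1,P_2)$.
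- If it is not good, make $\lceil10e^{r/2}\rceil$ runs of Variant I. Abort a run as soon as one side has received $N$ growth steps. Test the first partition that is output.

We claim that for $r\ge\ln\mu$ the stage finds a good partition with probability at least $0.9$. Suppose that $(P_1,P_2)$ is not good.

*Condition (9) holds with $A'=A$ and $B'=B$.* Both $f(P_1)$ and $f(P_2)$ exceed $(2-\varepsilon)r-\ln2$. So for $j=1,2$,
$$f(A\cap P_j)\ge f(P_j)-f(B)\ge f(A)-\varepsilon r-\ln2.$$
Lemma 3(b) gives $\Delta(A)\le6\varepsilon r+6\ln2\le\eta^6r/4$. The same holds for $B$.

*Every output is good.* By (7),
$$g(t^s)\le N(\eta+2\eta^2)=(2-\beta+O(\eta))r\le2r.\tag{11}$$
Apply Theorem 1 to $U_s$, with the final bounds $\kappa_i$, $h=2r$ and $\zeta=\eta$. By (8) with $S_2=\emptyset$,
$$f(U_s)\le g(t^s)+8\eta c(\eta)r+O(\eta r)\le\Big(2-\tfrac12\sqrt\eta+O\big(\eta\log\tfrac1\eta\big)\Big)r\le(2-\varepsilon)r.$$

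*A run outputs with probability at least $e^{-r/2}$.* Generate the sides from two independent sequences of fair symbols "correct" and "wrong". The first is read when a player of $A$ is drawn, and the second when a player of $B$ is drawn.

The first $N$ symbols of one sequence contain exactly $a$ correct ones with probability
$$\binom Na2^{-N}\ge\frac{e^{-(a-b)^2/N}}{N+1}\ge e^{-r/6}.$$
The first inequality is the usual entropy bound for binomial coefficients. The second holds because $(a-b)^2/N=(1/8+O(\sqrt\eta))r$.

Condition on two such sequences. A run has at most $2N$ draws, so all are cheap with probability at least $(1-\eta^2)^{2N}\ge e^{-r/6}$. In that case Lemma 4 shows that fewer than $a$ correct symbols are read from each sequence. Hence at most $b$ wrong symbols are read from each. Each side receives at most $a-1+b<N$ steps, and the run is never aborted.

The stage therefore fails with probability at most $e^{-10}+0.01$, which proves the claim.

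**Complexity analysis:** Bound (11) holds at every stage, also when $r<\ln\mu$. So $g$ is only evaluated where it is at most $2r+1/\eta$. By Theorem 3(d), a run takes time $O^*(e^r)$. A stage takes $O^*(e^{3r/2}+e^{(2-\varepsilon)r})$.

Run the stages $r=r_0,r_0+1,\dots$, starting from a large constant $r_0$. The prefix test certainly succeeds once $r\ge n$. Apply the algorithm of [1] to the first good partition found. From $r\ge\ln\mu$ on, each stage fails with probability at most $0.1$, while its time bound grows by a factor below $e^2$. Since $0.1e^2<1$, the expected total time is $O^*(\mu^{2-\varepsilon})$. The indices are exact whichever partition is used. ∎

**Theorem 5** For every fixed $\xi>0$, a randomized algorithm finds, with probability at least $2/3$, a partition of cost at most $\mu^{1+\xi}$ in time polynomial in $\mu$ and the input length.

**Proof** Compute $C$ by listing, and put $r=\ln C$. By (2), $\ln\mu\le r\le2\ln\mu$. Choose $\eta$ small in terms of $\xi$. If $r$ is bounded then so is $n$, and we try all partitions. Otherwise Theorem 2 gives sets $A',B'$ that satisfy (9) and omit at most $Kr$ players each.

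Use Variant II. Call a round *lucky* if its draw is cheap and its move is one of these:

- a correct growth step;
- fixing a player of $A\setminus A'$ on side 1;
- fixing a player of $B\setminus B'$ on side 2.

Given the past, a round is lucky with probability at least $(1-\eta^2)/4\ge1/5$. By Lemma 4, a run whose rounds are all lucky makes at most $N=\lceil3r/\eta+2Kr\rceil$ moves. Such a run therefore occurs, and outputs, with probability at least $5^{-N-1}$.

Consider its output. Let $W$ be the multiset union of $U_1$ and $A'$, so that $f(W)\le2r$. Give the members from $U_1$ their bounds $\kappa_i$, and the members from $A'$ the bounds $\max(1,\eta^2/p_i)$. The reciprocals of the bounds sum to $O(\eta r)$.

Theorem 1 with $h=2r$ and $\zeta=\eta$ gives $S=S_1\cup S_2$ with $|S|\le2c(\eta)r$ and $f(W)\le f(S)+O(\eta r)$. Here $S_1$ comes from $U_1$ and $S_2$ from $A'$. Every $d\in S_2$ has $\partial_d(X_A)\le\eta^2$. All growth steps were correct, so (10) applies to $t^1$ itself. By Theorem 3(b),
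$$g(t^1+\eta^{-1}1_{S_2})\le\ln|X_A|+O(\eta r)+\eta|S_2|.$$
Since $\ln|X_A|\le f(A')+\eta r$, inequality (8) yields
$$f(W)\le f(A')+\gamma r,\qquad\gamma=O\big(\eta\log\tfrac1\eta\big).$$
By symmetry of $\Sigma(A')$, we have $|\Sigma(U_1)-\Sigma(A')|=e^{f(W)}$. Lemma 2 gives $\Sigma(U_1)\subseteq\Sigma(A')+Y$ with $|Y|\le(1+r)e^{\gamma r}\le\mu^\xi$. Since $F_1\subseteq A\setminus A'$,
$$\Sigma(F_1\cup U_1)\subseteq\Sigma(A\setminus A')+\Sigma(A')+Y=\Sigma(A)+Y.$$
Side 2 is symmetric, so the cost is at most $\mu^{1+\xi}$.

**Complexity analysis:** Make $2\cdot5^{N+1}$ runs, abort any run that exceeds $N$ moves, and keep the cheapest output. For fixed $\xi$, both $N$ and all values of $g$ are $O(r)$. So the number of runs, the time per run and the time to compute a cost are all $O^*(C^{O(1)})$, and $C\le\mu^2$. ∎

## 9 Comparison with other algorithms

| Algorithm | Time for all indices | In terms of $\mu$ |
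|---|---|---|
| Partitioning [3] | $O^*(2^{n/2})$ | not polynomial |
| Generating functions, tables [4] | $O^*(q)$ | no bound |
| Generating functions, lists [1] | $O^*(C)$ | up to $\mu^2$ |
| Generating functions partitioning [1] | $O^*(\text{cost of the fixed halves})$ | up to $\mu^{2-o(1)}$ |
| Theorem 4 (randomized) | expected $O^*(\mu^{2-\varepsilon})$ | $\mu^{2-\varepsilon}$ |

*Table 1: Exact algorithms for integer weights, with factors polynomial in the input length omitted.*

The improvement is asymptotic, and it matters when $\mu$ is superpolynomial in the input length. Our $\varepsilon$ is extremely small and has not been optimized, so the algorithm is not practical. Theorem 5 finds a much better partition, but its time bound is larger than $\mu^2$.

## 10 Polynomial time

The search cannot be expected to run in time polynomial in the input length alone. We use Manurangsi's result [20, Lemma 4]. Under the Small Set Expansion Hypothesis, for every $\gamma>0$ it is NP-hard to distinguish two cases for a hypergraph with vertex set $V$ and $m$ hyperedges:

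- YES: $V$ has a bisection in which each half contains at least $(1/2-\gamma)m$ hyperedges.
- NO: every set of at most $|V|/2$ vertices contains at most $\gamma m$ hyperedges.

**Theorem 6** Assume the Small Set Expansion Hypothesis and P ≠ NP. For no $\xi>0$ does a deterministic polynomial-time algorithm always find a partition of cost $O^*(\mu^{2-\xi})$.

**Proof** By repeating hyperedges we may assume that $m$ is large. Take a prime $p$ with $2m<p<4m$. Put $L=4mp|V|$ and $M=L^{\lceil1/\gamma\rceil}$.

For a vertex $v$ of degree $m_v$, form $2m_v$ vectors in $\mathbb Z^m$. The $x$-th has entries $1,x,\dots,x^{m_v-1}$, reduced modulo $p$, on the hyperedges containing $v$, and zeros elsewhere. Any $m_v$ of them are linearly independent modulo $p$, hence also over $\mathbb Q$.

Create $2M$ players for each vector, reading its entries as digits of the weight in base $LM$. Coalition sums produce no carries. The game has polynomial size, and its quota is irrelevant.

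In the YES case, split the players according to the bisection. Each side uses at most $(1/2+\gamma)m$ digits, so
$$\mu\le M^{(1+\gamma)(1/2+\gamma)m}.$$

Now take any partition of the players. A side *holds* a vector if it has at least $M$ of its players. Assign each vertex $v$ to a side that holds at least $m_v$ of its vectors. One side receives at least $|V|/2$ vertices. Let $z$ be the number of hyperedges meeting them, which is computable in polynomial time. That side holds $z$ independent vectors, so the cost is at least $M^z$.

In the NO case, $z\ge(1-\gamma)m$ for every partition. In the YES case, a partition of cost $O^*(\mu^{2-\xi})$ has
$$z\le(2-\xi)(1+\gamma)(1/2+\gamma)m+O(1)<(1-\gamma)m$$
when $\gamma$ is small. So the algorithm would distinguish the two cases. ∎

## 11 Further research, open problems and conclusion

Not knowing the best partition costs less than a square in running time. A partition within exponent $1+\xi$ of the best can be found in time polynomial in its own cost and the input length. Three questions remain.

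1. What is the true exponent of $\mu$ for computing the indices? It is below 2 and, conditionally, at least 1.
2. Can Theorems 4 and 5 be derandomized?
3. In improper games with a small quota, omitting the sums that reach the quota can shorten the lists greatly. Do the theorems hold for this truncated cost?

## References

[1] B. Meglicki, Generating functions partitioning algorithm for computing power indices in weighted voting games, arXiv:1011.6543.

[2] E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, J. ACM 21 (1974).

[3] B. Klinz, G. Woeginger, Faster algorithms for computing power indices in weighted voting games, Math. Social Sci. 49 (2005).

[4] N. Kakimura, Y. Terai, Computing power indices in weighted majority games with formal power series, arXiv:2511.14995.

[5] K. Bringmann, N. Fischer, V. Nakos, Beating Bellman's algorithm for Subset Sum, arXiv:2410.21942.

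[6] OpenAI, Subset Sum in time $O(2^{0.49n})$, preprint, 2026.

[7] B. Li, L. Ye, Subset Sum via partial match, arXiv:2610.10446.

[8] P. Austrin, P. Kaski, M. Koivisto, J. Nederlof, Dense Subset Sum may be the hardest, arXiv:1508.06019.

[9] J. Salas, Beyond worst-case Subset Sum: an adaptive, structure-aware solver, arXiv:2503.20162.

[10] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, arXiv:1704.04546.

[11] T. Tao, V. Vu, Inverse Littlewood–Offord theorems and the condition number of random discrete matrices, Ann. of Math. 169 (2009).

[12] R. Carpenter, C. Defant, N. Kravitz, Sets with few subset sums, arXiv:2605.05498.

[13] I. Ruzsa, An application of graph theory to additive number theory, Scientia Ser. A 3 (1989).

[14] K. Gyarmati, M. Matolcsi, I. Ruzsa, A superadditivity and submultiplicativity property for cardinalities of sumsets, arXiv:0707.2707.

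[15] J. Lin, Divergence measures based on the Shannon entropy, IEEE Trans. Inform. Theory 37 (1991).

[16] J. Ginibre, General formulation of Griffiths' inequalities, Comm. Math. Phys. 16 (1970).

[17] O. Regev, N. Stephens-Davidowitz, An inequality for Gaussians on lattices, SIAM J. Discrete Math. 31 (2017).

[18] O. Goldreich, D. Ron, On testing expansion in bounded-degree graphs, ECCC TR00-020.

[19] H. Nagamochi, T. Ibaraki, A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph, Algorithmica 7 (1992).

[20] P. Manurangsi, Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis, arXiv:1705.03581.
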